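# When Error Equality Levels Down: Regulating Competitors in Data-Driven Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A monopolist that must keep its error rates on different groups within a fixed ratio is known to serve the minority better and the majority worse. We ask what the same rule does when it is imposed on two competitors with different data costs. We find that it can *level down*, raising the error of every group, or *level up*, lowering the error of every group. First, for demand that depends on the ratio of the firms' errors, we show that the regulated game has a unique equilibrium whenever the unregulated market is interior. Next, we determine the worst-case factor of leveling down exactly: it is given by the gap between one explicit function and its convex envelope. Finally, for proportional demand we find a sharp threshold in the competition exponent, equal to $1$ for realizable learning and $1+\sqrt2$ for agnostic learning. At or above the threshold, the rule never levels down, and it never raises mean error (realizable) or root-mean-square error (agnostic). Below it, both guarantees fail.

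## CCS CONCEPTS

• **Theory of computation → Market equilibria**; *Quality of equilibria*; *Machine learning theory*.

## KEYWORDS

algorithmic fairness, leveling down, data markets, contests, regulation

## 1 INTRODUCTION

Machine-learned products often work better for some groups than for others, in part because firms find some groups more profitable to collect data on. Elzayn and Fish [5] model this incentive and examine two remedies. The first, competition, does not remove the disparity under their most plausible demand models. The second is regulation. They show that a monopolist subject to *relative error equality*, a cap on the ratio of its error rates across groups, improves service for the minority. In particular, the rule never harms both groups [5, Corollary 6.5].

They study the two remedies separately. A real rule, however, would apply to every firm in a market, and firms differ in whose data they can obtain cheaply. One translation service may have easy access to Hindi text and its rival to Swahili text. The rule then pulls each firm's spending away from the group it serves well. It also forces each firm to challenge the other where the other is strong. We ask which effect wins.

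Either one can. Take two groups of equal size, and let each firm pay nine times as much as its rival for data on the rival's favored group. Let market shares be inversely proportional to errors. With realizable learning rates, capping each firm's error ratio at three *lowers* the error experienced by both groups by 20%. With agnostic learning rates, requiring equal errors *raises* it for both groups by 29%.

Our main result locates the boundary. Let $q$ be the learning rate, with $q=1$ or $q\ge2$, and let $\rho$ be the competition exponent of proportional demand. Among markets with an interior equilibrium, leveling down is impossible if and only if

$$\rho\ \ge\ \rho^*(q)=\frac{q+\sqrt{3q^2-2q}}{2}.$$

This covers any number of groups, any group sizes, and any tolerance the regulator chooses. In the same range, the rule weakly lowers the population's $q$-th power mean error, and no budget-balanced per-customer subsidy does better for every group. For realizable learning, this means that the rule reduces the total number of mistakes. Under monopoly it increases that number.

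Section 3 sets out the model, and Section 4 solves the regulated game. Section 5 finds the exact worst case of leveling down for general demand. Section 6 proves the threshold, examines profits, and shows that the guarantee fails with three firms. Section 7 discusses limitations.

## 2 RELATED WORK

Our costs and our constraint come from Elzayn and Fish [5], and proportional demand comes from Dong et al. [3] and Tullock [14]. Mittelstadt et al. [9] press the objection that fairness constraints can level down. Fu et al. [6] and Luan et al. [8] give models in which a mandate on a single firm harms all groups, through weaker incentives to learn and through a physician's use of the model, respectively. Chaintreau et al. [1] show that a balanced-data requirement can stop a data market from forming; their equilibrium analysis assumes that sellers have identical costs. Gradwohl et al. [7] show that individually fair competing classifiers can be jointly unfair, without modeling investment in data.

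The closest idea in industrial organization is due to Corts [2]. When rivals disagree about which market is the strong one, restricting price discrimination can move all prices in the same direction. Our examples rest on a similar disagreement.

The closest technical work concerns contests. Sun et al. [13] compare unrestricted and exactly uniform effort across battles when players are symmetric, and show that Tullock payoffs are the same in both regimes. Dziubiński et al. [4] study two-player contests with spillovers and concave payoffs. They describe equilibrium through rescaled costs on each battlefield, as we do in Section 4, and show that identical spillover networks leave payoffs unchanged. Our uniqueness argument is the standard one for strategically zero-sum games [10], and interchangeability of equilibria is used for the same purpose in [4]. The existence condition for a single asymmetric contest is due to Nti [11]. To our knowledge, neither the worst-case formula nor the threshold has appeared before.

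## 3 FIRMS, CONSUMERS, AND THE REGULATOR

There are two firms and a finite set $\mathcal G$ of groups, with sizes $\mu_g>0$. As in [5], firm $i$ pays $\gamma_{gi}/\varepsilon_{gi}^q$ to guarantee excess error $\varepsilon_{gi}$ on group $g$, where $\gamma_{gi}>0$. Realizable learning has $q=1$ and agnostic learning has $q=2$. We write $M_{gi}=\varepsilon_{gi}^{-q}\in(0,\infty)$ for the amount of data in normalized units, and $\gamma_g=(\gamma_{g1},\gamma_{g2})$.

We treat fixed costs as sunk, and we do not impose $\varepsilon_{gi}\le1$. Multiplying all group sizes by $c$ multiplies all equilibrium errors by $c^{-1/q}$, so that bound is slack in large markets.

### 3.1 Demand and Regulation

**Definition 3.1 (Ratio Demand).** *Let $y_g=\frac12\log(M_{g1}/M_{g2})$. The firms' shares of group $g$ are $D_{g1}=S(y_g)$ and $D_{g2}=1-S(y_g)$, where $S:\mathbb R\to(0,1)$ is twice continuously differentiable and $\sigma:=S'/2>0$.*

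Proportional demand, $D_{gi}=\varepsilon_{gj}^\rho/(\varepsilon_{gi}^\rho+\varepsilon_{gj}^\rho)$, is the special case

$$S(y)=\frac{1}{1+e^{-2ry}},\qquad \sigma(y)=rS(y)(1-S(y))=\frac{r}{4\cosh^2(ry)},\qquad r=\frac\rho q.$$

**Definition 3.2 (The Regulated Competitor's Problem).** *Fix a tolerance $\chi\ge0$ and let $K=(1+\chi)^q$. A vector $M_i$ is* compliant *if $M_{gi}\le KM_{g'i}$ for all $g,g'$. Equivalently, firm $i$'s errors lie within a factor $1+\chi$ of one another. The firms simultaneously choose compliant vectors, and firm $i$ earns*

$$\pi_i=\sum_{g}\left(\mu_gD_{gi}-\gamma_{gi}M_{gi}\right).$$

We judge an outcome by the average error that members of each group face. Superscripts $U$ and $R$ refer to the unregulated and regulated equilibria.

**Definition 3.3 (Leveling Down).** *The* experienced error *of group $g$ is $E_g=D_{g1}\varepsilon_{g1}+D_{g2}\varepsilon_{g2}$. The* leveling-down factor *is*

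$$\mathrm{LD}=\min_g\ E_g^R/E_g^U.$$

*The rule* levels down *if $\mathrm{LD}>1$.*

### 3.2 The Unregulated Market

Without regulation, each group is a separate game. Consider one group of size $\mu$ with costs $\gamma=(\gamma_1,\gamma_2)$, and call $z=\frac12\log(\gamma_2/\gamma_1)$ the *advantage* of firm 1. The first-order conditions are $\gamma_iM_i=\mu\sigma(y)$ for $i=1,2$. Their only solution has $y=z$, and at that solution

$$\mu E^q=\Phi(\gamma):=\frac{\left(S(z)\gamma_1^{1/q}+(1-S(z))\gamma_2^{1/q}\right)^q}{\sigma(z)}.\tag{1}$$

The function $\Phi$ is homogeneous of degree one.

We call $z$ *interior* if, at this solution, each firm earns positive profit and plays its unique best response. By rescaling, this depends only on $z$. A market with advantages $z_g$ is *interior* if every point of $[\min_g z_g,\max_g z_g]$ is interior. The following known fact is proved in Appendix A for completeness.

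**Lemma 3.4 ([11]).** *Under proportional demand, the interior advantages form the interval $J=\{z:\tanh(r|z|)<2/r-1\}$.*

Under proportional demand, then, a market is interior exactly when the unregulated game has a pure equilibrium in which both firms profit from every group. All markets are interior if $\rho\le q$, and none are if $\rho\ge2q$.

## 4 REGULATED EQUILIBRIUM

The constraint links the groups, and profits need not be concave. Even so, the regulated market behaves like an unregulated one with modified costs.

Let $M_i$ be compliant, and let $L_i=\min_gM_{gi}$. A vector $\nu_i\in\mathbb R^{\mathcal G}$ is *balanced at* $M_i$ if

$$\sum_g\nu_{gi}=0,\qquad \nu_{gi}>0\Rightarrow M_{gi}=KL_i,\qquad \nu_{gi}<0\Rightarrow M_{gi}=L_i.$$

Given positive weights $w_g$, a compliant profile is *$w$-stationary* if, for both firms, the vector $\nu_{gi}=w_g-\gamma_{gi}M_{gi}$ is balanced at $M_i$.

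**Theorem 4.1 (Shadow Costs).** *In an interior market, the regulated game has exactly one Nash equilibrium, even among mixed strategies. It is pure, and it is the only profile that is $w$-stationary with $w_g=\mu_g\sigma(y_g)$. The* shadow costs

$$\tilde\gamma_{gi}=\frac{w_g}{M_{gi}}=\gamma_{gi}+\frac{\nu_{gi}}{M_{gi}}$$

*have advantages $y_g\in[\min_{g'} z_{g'},\max_{g'} z_{g'}]$, and*

$$\mu_g(E_g^R)^q=\Phi(\tilde\gamma_g),\qquad \mu_g(E_g^U)^q=\Phi(\gamma_g).$$

In effect, the rule taxes each firm's data on its best-served groups and subsidizes its data on its worst-served groups. The two firms may be taxed on different groups.

We will often use the following consequence of $\sum_g\nu_{gi}=0$:

$$\text{if }\psi_g\le\psi_{g'}\text{ whenever }\nu_{gi}>0>\nu_{g'i},\text{ then }\sum_g\nu_{gi}\psi_g\le0.\tag{2}$$

The main step is to show that regulation pulls all advantages toward a common point.

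**Lemma 4.2 (Compression).** *Take any $w$-stationary profile, and let $y_0=\frac12\log(L_1/L_2)$. Then, for every $g$:*

1. *$\nu_{g1}(y_g-y_0)\ge0\ge\nu_{g2}(y_g-y_0)$.*
2. *$z_g-y_g$ has the same sign as $\nu_{g1}-\nu_{g2}$.*
3. *$y_g$ lies weakly between $z_g$ and $y_0$, and $\min_{g'}z_{g'}\le y_0\le\max_{g'}z_{g'}$.*

*Proof.* If $\nu_{g1}>0$, then $M_{g1}=KL_1$ and $M_{g2}\le KL_2$, so $y_g\ge y_0$. If $\nu_{g1}<0$, then $M_{g1}=L_1$ and $M_{g2}\ge L_2$, so $y_g\le y_0$. The argument for firm 2 is symmetric. This proves part 1.

Part 2 holds because $\nu_{g1}-\nu_{g2}=\gamma_{g1}M_{g1}\left(e^{2(z_g-y_g)}-1\right)$.

Parts 1 and 2 give $(z_g-y_g)(y_g-y_0)\ge0$, which is the first claim of part 3. Now suppose that $y_0>\max_g z_g$. Then $y_g\ge z_g$, and hence $\nu_{g1}\le\nu_{g2}$, for all $g$. Both vectors sum to zero, so they are equal, and $y_g=z_g<y_0$ for all $g$. But a group with $M_{g2}=L_2$ has $y_g\ge y_0$, a contradiction. The lower bound is symmetric. □

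*Proof of Theorem 4.1.* We first construct a stationary profile. Let $I=[\min_gz_g,\max_gz_g]$. Given $x\in I^{\mathcal G}$, set $w_g=\mu_g\sigma(x_g)$, and let $M_i$ maximize

$$\sum_g\left(w_g\log M_{gi}-\gamma_{gi}M_{gi}\right)$$

over compliant vectors. In the variables $\log M_{gi}$, the feasible set is a polyhedron. The objective is strictly concave and tends to $-\infty$ at infinity, uniformly in $x$. So the maximizer is unique and continuous in $x$.

The gradient at the maximizer is $\nu_i$. It is a nonnegative combination of the vectors $\mathbf e_g-\mathbf e_{g'}$ over pairs with $M_{gi}=KM_{g'i}$. Every such pair has $M_{g'i}=L_i$, so $\nu_i$ is balanced. By Lemma 4.2, the resulting vector $y$ lies in $I^{\mathcal G}$. Brouwer's theorem now gives an $x$ with $y=x$.

Next, take any profile that is $w$-stationary with $w_g=\mu_g\sigma(y_g)$. For each $g$, it solves the first-order conditions of the one-group game with costs $\tilde\gamma_g$. That game has advantage $y_g\in I$, which is interior. If firm $i$ deviates to a compliant vector $N$, it earns

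$$\sum_g\left[\mu_gD_{gi}(N_g,M_{gj})-\tilde\gamma_{gi}N_g\right]+\sum_g\nu_{gi}\frac{N_g}{M_{gi}}.$$

Each bracket is uniquely maximized at $N_g=M_{gi}$. The last sum vanishes at $N=M_i$. It is nonpositive for every compliant $N$ by (2), because $N_g/(KL_i)\le N_{g'}/L_i$. So each firm is playing its unique best response. The formulas for $E_g$ follow from (1).

For uniqueness, let $V=\pi_1+\sum_g\gamma_{g2}M_{g2}$. Up to terms it does not control, firm 1 maximizes $V$ and firm 2 minimizes $V$. If the independent random vectors $N_1,N_2$ form an equilibrium, then

$$V(M_1,M_2)\le\mathbb EV(M_1,N_2)\le\mathbb EV(N_1,N_2)\le\mathbb EV(N_1,M_2)\le V(M_1,M_2).$$

All of these are therefore equalities. Since the best responses to $M_1$ and $M_2$ are unique, $N_i=M_i$ almost surely. □

## 5 THE WORST CASE OF LEVELING DOWN

We now find the most harm the rule can do to all groups at once. Fix a compact interval $I$ of interior advantages, and let $T=\{e^{2z}:z\in I\}$ be the corresponding range of cost ratios. Let $f(t)=\Phi(1,t)$, and let $\hat f$ be the greatest convex function below $f$ on $T$.

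**Theorem 5.1 (Worst-Case Leveling Down).** *Over all markets with advantages in $I$, with any number of groups and any $\chi\ge0$,*

$$\max\ \mathrm{LD}=\max_{t\in T}\left(\frac{f(t)}{\hat f(t)}\right)^{1/q}.$$

*In particular, leveling down is impossible if and only if $f$ is convex on $T$.*

When $\chi=0$, the groups merge into a single contest, and the role of convexity comes from Jensen's inequality. When $\chi>0$, the firms can be constrained on different groups and in opposite directions. The next lemma handles all of these patterns together.

**Lemma 5.2 (Comparison).** *Consider a market with advantages in $I$. Let $\Psi(\gamma)=\gamma_1\varphi(\gamma_2/\gamma_1)$, where $\varphi$ is positive, convex and Lipschitz on $T$.*

1. *Some group satisfies $\Psi(\tilde\gamma_g)\le\Psi(\gamma_g)$.*
2. *If $\Psi$ has positive partial derivatives at cost ratios in $T$, then $\sum_g\Psi(\tilde\gamma_g)\le\sum_g\Psi(\gamma_g)$. The inequality is strict if $\chi>0$ and some $\nu_{gi}\neq0$.*

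*Proof.* For each $t\in T$, choose a subgradient $b(t)$ of $\varphi$, and set $a(t)=\varphi(t)-tb(t)$. Then $\Psi(\gamma)\ge a(t)\gamma_1+b(t)\gamma_2$ whenever $\gamma_2/\gamma_1\in T$, with equality when this ratio is $t$. By convexity, $b$ is nondecreasing and $a$ is nonincreasing.

Write $t_g=M_{g1}/M_{g2}=\tilde\gamma_{g2}/\tilde\gamma_{g1}$ and $t_0=L_1/L_2$. All of these lie in $T$ by Lemma 4.2. Therefore

$$\Delta_g:=\Psi(\tilde\gamma_g)-\Psi(\gamma_g)\le a(t_g)\frac{\nu_{g1}}{M_{g1}}+b(t_g)\frac{\nu_{g2}}{M_{g2}}.\tag{3}$$

Lemma 4.2 also gives

$$\nu_{g1}>0>\nu_{g'1}\Rightarrow t_g\ge t_0\ge t_{g'},\qquad \nu_{g2}>0>\nu_{g'2}\Rightarrow t_g\le t_0\le t_{g'}.\tag{4}$$

For part 1, suppose first that $b(t_0)\ge0$. Weighting (3) by $M_{g1}$ gives

$$\sum_gM_{g1}\Delta_g\le\sum_g\nu_{g1}a(t_g)+\sum_g\nu_{g2}\,t_gb(t_g).$$

The first sum on the right is nonpositive by (2) and (4). So is the second, because for $t\le t_0\le t'$ we have

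$$tb(t)\le tb(t_0)\le t'b(t_0)\le t'b(t').$$

If instead $b(t_0)<0$, then $a(t_0)>0$. We weight (3) by $M_{g2}$ to get

$$\sum_gM_{g2}\Delta_g\le\sum_g\nu_{g1}\frac{a(t_g)}{t_g}+\sum_g\nu_{g2}b(t_g).$$

Both sums are again nonpositive, since $b$ is nondecreasing and $a(t')/t'\le a(t_0)/t_0\le a(t)/t$ for $t\le t_0\le t'$. In either case, some $\Delta_g\le0$.

For part 2, take $a$ and $b$ to be the partial derivatives. The quantity $a(t_g)/M_{g1}$ is at most $a(t_0)/(KL_1)$ where $\nu_{g1}>0$, and at least $a(t_0)/L_1$ where $\nu_{g1}<0$. So the first terms in (3) have a nonpositive sum, which is negative if $K>1$ and $\nu_1\ne0$. The same argument applies to the second terms. □

*Proof of Theorem 5.1.* The function $f$ is positive and Lipschitz on $T$, and hence so is $\hat f$. Let $\kappa=\max_Tf/\hat f$, and apply Lemma 5.2 with $\varphi=\hat f$. For some group,

$$\Phi(\tilde\gamma_g)\le\kappa\Psi(\tilde\gamma_g)\le\kappa\Psi(\gamma_g)\le\kappa\Phi(\gamma_g).$$

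By Theorem 4.1, $\mathrm{LD}\le\kappa^{1/q}$.

Conversely, let $t$ attain $\kappa$. By the usual description of a convex envelope [12], there are $t_A,t_B\in T$, possibly equal, and $\lambda\in(0,1)$ with

$$t=\lambda t_A+(1-\lambda)t_B,\qquad \hat f(t)=\lambda f(t_A)+(1-\lambda)f(t_B).$$

Take two groups with costs $\gamma_A=\lambda(1,t_A)$ and $\gamma_B=(1-\lambda)(1,t_B)$, and sizes $\mu_g=\Phi(\gamma_g)$. Then $E_A^U=E_B^U=1$. With $\chi=0$, the regulated game is the one-group game with size $\hat f(t)$ and costs $(1,t)$. By (1), $E_A^R=E_B^R=\kappa^{1/q}$. □

Even when $f$ is not convex, a sufficiently lenient rule can be safe.

**Proposition 5.3 (Safe Tolerance).** *Suppose $\Phi$ is nondecreasing in each cost at cost ratios in $T$. If all advantages lie in $I$ and $\max_gz_g-\min_gz_g\le q\log(1+\chi)$, then the rule does not level down.*

*Proof.* Suppose every group is harmed. Then every group has $\nu_{gi}>0$ for some $i$. Say $\nu_1\ne0$; the other case is symmetric. Choose $g'$ with $\nu_{g'1}<0$, so that $\nu_{g'2}>0$. Then choose $g$ with $\nu_{g2}<0$, so that $\nu_{g1}>0$. Balance gives $y_g-y_{g'}=\log K$. Lemma 4.2 gives $z_g>y_g$ and $z_{g'}<y_{g'}$. Hence $z_g-z_{g'}>\log K$, a contradiction. □

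## 6 PROPORTIONAL DEMAND

Under proportional demand, (1) becomes

$$\Phi(\gamma)=\frac4r\sqrt{\gamma_1\gamma_2}\;h(z),\qquad h(z)=\cosh^{2-q}\!\left(\frac{\rho z}{q}\right)\cosh^{q}\!\left(\frac{(\rho-1)z}{q}\right).$$

Differentiating gives

$$\partial_1\Phi=\tfrac2r\,e^{z}(h-h'),\qquad \partial_2\Phi=\tfrac2r\,e^{-z}(h+h'),\qquad \tfrac{d}{dz}\,\partial_2\Phi=\tfrac2r\,e^{-z}(h''-h).\tag{5}$$

So $\Phi$ is convex where $h''\ge h$, and it has positive partial derivatives where $|h'|<h$.

### 6.1 The Threshold

**Theorem 6.1 (Threshold).** *Let $q=1$ or $q\ge2$, and let $0<\rho<2q$. The following are equivalent, where statements 2–4 range over all interior markets and all $\chi\ge0$.*

1. *$\rho\ge\rho^*(q)=\frac12\left(q+\sqrt{3q^2-2q}\right)$.*
2. *The rule never levels down.*
3. *$\sum_g\mu_g(E_g^R)^q\le\sum_g\mu_g(E_g^U)^q$.*
4. *$\sum_g\mu_g\,(E_g^U/E_g^R)^q\ge\sum_g\mu_g$.*

*When these hold, the inequality in statement 3 is strict whenever $\chi>0$ and the rule changes the outcome.*

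Statement 2 protects only one group, which might be tiny. The theorem shows that whenever this weak guarantee holds in all markets, two guarantees for the whole population hold as well.

For $q=1$, statement 3 reverses the monopoly outcome. A monopolist facing linear demand with a common slope $\beta$ minimizes $\beta\sum_g\mu_g\varepsilon_g+\sum_g\gamma_g\varepsilon_g^{-q}$ over a cone. Optimizing the overall scale makes the first term a fraction $q/(q+1)$ of the total. A binding constraint raises the total, so it raises mean error.

Statement 4 compares the rule with cross-subsidies. Suppose the regulator drops the constraint and instead taxes or subsidizes each customer served. Group $g$ is then worth $\mu'_g$ to the firms, and budget balance means $\sum_g\mu_g'=\sum_g\mu_g$. By (1), matching $E_g^R$ requires $\mu_g'\ge\mu_g(E_g^U/E_g^R)^q$. So no such scheme Pareto dominates the rule for consumers, even if the regulator knows every cost.

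The proof rests on two lemmas. The first is a calculation, which we carry out in Appendix B.

**Lemma 6.2 (Curvature).** *Let $q\ge1$. If $\rho<\rho^*(q)$, then $h''(0)<1$. If $\rho\ge\rho^*(q)$, and $q=1$ or $q\ge2$, then:*

1. *$h''\ge h$ on $\mathbb R$.*
2. *$|h'|<h$ on $J$.*
3. *The function $k=(1-h'/h)/(2\sigma)$ is nonincreasing on $\mathbb R$.*

The second solves markets in which the firms have opposite strengths.

**Lemma 6.3 (Mirror Markets).** *Take two groups of size one, with $\gamma_A=(e^{-z},e^z)$ and $\gamma_B=(e^z,e^{-z})$. Suppose $z\in J$ and $y:=\frac12\log K<z$. Then, for both groups,*

$$\left(\frac{E_g^R}{E_g^U}\right)^q=\frac{\cosh(z-y)\,h(y)}{h(z)}.$$

*Proof.* Let $m=\sigma(y)/\cosh(z-y)$. Set $M_{A1}=M_{B2}=me^{y}$ and $M_{B1}=M_{A2}=me^{-y}$. Then $y_A=-y_B=y$ and $w_A=w_B=\sigma(y)$, so

$$\nu_{A1}=\nu_{B2}=-\nu_{B1}=-\nu_{A2}=m\sinh(z-y)>0.$$

These vectors are balanced, so this profile is the equilibrium by Theorem 4.1. The shadow costs are $\tilde\gamma_A=\cosh(z-y)\,(e^{-y},e^{y})$, and symmetrically for $B$. □

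*Proof of Theorem 6.1.* Each of statements 3 and 4 implies statement 2. If statement 1 fails, then $h''(0)<1$, while $h(0)=1$ and $h'(0)=0$. So $h(z)<\cosh z$ for small $z>0$, and such $z$ lie in $J$ because $\rho<2q$. By Lemma 6.3, the rule levels down for $\chi=0$ and for all small $\chi>0$. Thus statement 2 implies statement 1.

Now assume statement 1. By Lemma 6.2 and (5), part 2 of Lemma 5.2 applies with $\Psi=\Phi$. This gives statement 3. It also gives strictness, since $\nu_1=\nu_2=0$ only at the unregulated equilibrium.

For statement 4, multiply (3) by $\mu_g/\Phi(\tilde\gamma_g)$ and substitute $1/M_{gi}=\tilde\gamma_{gi}/(\mu_g\sigma(y_g))$. Using (5) and the evenness of $h$ and $\sigma$, we obtain

$$\mu_g\left(1-(E_g^U/E_g^R)^q\right)\le\nu_{g1}k(y_g)+\nu_{g2}k(-y_g).$$

Since $k$ is nonincreasing, (2) and (4) show that the right side has a nonpositive sum over $g$. □

### 6.2 Gains and Losses for All Groups

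At or above the threshold, the rule can help everyone.

**Corollary 6.4 (Leveling Up).** *In the setting of Theorem 6.1, let $\rho\ge\rho^*(q)$. In every mirror market, every binding rule with $\chi>0$ strictly lowers the error of both groups.*

*Proof.* Here $0<y<z$, and

$$h(z)=h(y)\cosh(z-y)+h'(y)\sinh(z-y)+\int_y^z\sinh(z-s)\,(h''-h)(s)\,ds.$$

The integral is nonnegative, and $h'(y)>0$ because $h$ is even and strictly convex. Now apply Lemma 6.3. □

The two examples in the introduction are Lemma 6.3 with $e^z=3$. For $q=\rho=1$ and $K=3$, the error ratio is $4/5$. For $q=2$, $\rho=1$ and $K=1$, it is $\sqrt{5/3}$.

Below the threshold, Theorem 5.1 measures the damage. The calculation is in Appendix B.

**Corollary 6.5 (Realizable and Agnostic Learning).** *Let $\Lambda$ be the supremum of $\mathrm{LD}$ over all interior markets and all tolerances. If $q=1$ and $\rho<1$, then $\Lambda=2$. If $q=2$ and $\rho<4$, then*

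$$\Lambda=\sup_{z\in J}\frac{\sqrt{\cosh z}}{\cosh\left((\rho-1)z/2\right)}.$$

*In particular, for $q=2$ we have $\Lambda=\infty$ when $\rho<2$, $\Lambda=\sqrt2$ when $\rho=2$, and $\Lambda=1$ when $\rho\ge1+\sqrt2$. For $q=2$ and $\rho<2$, the factor $\mathrm{LD}$ is unbounded at every fixed tolerance.*

For $q=2$ and $\rho=1$ we have $h\equiv1$. Then $\Phi$ is increasing, and a mirror market levels down as soon as $2z>\log K$. So the bound in Proposition 5.3 cannot be improved.

### 6.3 Profits

A regulated monopolist loses profit whenever the rule binds. Competitors need not, but they cannot both gain.

**Proposition 6.6.** *Consider an interior market with proportional demand. If the rule changes no market share, then it changes neither firm's profit. This is always the case when all $z_g$ are equal. If it changes some share, then at least one firm's profit strictly falls.*

*Proof.* With or without the rule, each firm spends $\sum_g\mu_g\sigma(y_g)$ in total. Hence $\pi_i=\sum_g\mu_gP(D_{gi})$, where $P(s)=s-rs(1-s)$. If all $z_g$ are equal, then $y_g=z_g$ by Theorem 4.1. This proves the first two claims.

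Let $s_0=S(y_0)$. Since $y_0\in J$, we have $r(1-s_0)<1$ and $rs_0<1$. So $P'(s_0)$ and $P'(1-s_0)$ are positive. The function

$$F(s)=P'(1-s_0)P(s)+P'(s_0)P(1-s)$$

is strictly convex and is minimized at $s_0$. By Lemma 4.2, regulation moves every share $D_{g1}$ toward $s_0$ without passing it. If some share moves, then $\sum_g\mu_gF(D_{g1})$ strictly falls, and this sum is a positive combination of $\pi_1$ and $\pi_2$. □

The case of equal advantages parallels the neutrality results of [4, 13].

### 6.4 Three Firms

The guarantee of Theorem 6.1 does not survive a third firm that is free to stay out of some groups. Here we let shares be proportional to $M_{gi}^r$, and we allow $M_{gi}=0$, which means infinite error.

**Proposition 6.7.** *Let $q\le\rho<2q$, and fix any $\chi\ge0$ and $C>0$. There is a three-firm market with a pure unregulated equilibrium such that, in any regulated equilibrium, every group's error is larger by a factor of at least $C$.*

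*Proof.* Take three groups of size one. Firm $i$ has cost $H\ge4$ on group $i$ and cost $1$ on the other two groups. In each group, let the two cheap firms choose $M=r/4$, which is their duopoly equilibrium. If the expensive firm buys $M$, its revenue is at most $\min\{1,(4M/r)^r\}\le4M\le HM$. So it is content to stay out, and $E_g^U\le4^{1/q}$.

Under regulation, a firm's revenue is at most $3$, and it can avoid a loss by buying nothing. In equilibrium, therefore, $M_{ii}\le3/H$ almost surely. Compliance then gives $M_{gi}\le3K/H$ for all $g$. Hence $E_g^R/E_g^U\ge(H/(12K))^{1/q}$, which exceeds $C$ for large $H$. □

## 7 DISCUSSION

Under monopoly, relative error equality moves accuracy from one group to another. Under competition, it also changes how evenly the firms are matched in each group, so it can help or harm all groups together. In a duopoly, the convexity of a single function decides whether it can harm them all. With proportional demand, a regulator who knows that the market is interior can rule this out from two numbers, the learning rate and the competition exponent, without knowing the firms' costs.

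Our results have limits. We assume that all groups share one demand function and that every consumer uses one of the firms. The value of the threshold is specific to measuring a group's outcome by its average error. For $1<q<2$, Theorem 5.1 still applies and $\rho\ge\rho^*(q)$ is still necessary, but we do not claim that it is sufficient. We also leave open markets whose unregulated equilibria are mixed, including those with fully rational consumers. Finally, Proposition 6.7 suggests that markets with many specialized firms may call for rules on the market as a whole.

## A OMITTED PROOFS FROM SECTION 3

*Proof of Lemma 3.4.* At the solution of the first-order conditions, a firm with share $s$ earns $\mu s(1-r(1-s))$. The larger share is $(1+\tanh(r|z|))/2$, so both profits are positive exactly when $z\in J$.

It remains to check that a stationary point with positive profit is the unique best response. If $r\le1$, a firm's profit is strictly concave in its own data. If $r>1$, profit tends to zero at the origin, and it is first strictly convex and then strictly concave. A stationary point in the convex part minimizes profit on that part, so its profit is not positive. Our point therefore lies in the concave part and is its unique maximizer. On the convex part, profit is at most the larger of zero and its value at the inflection point, and both are strictly smaller. □

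## B OMITTED PROOFS FROM SECTION 6

*Proof of Lemma 6.2.* Put $u=z/q$ and $\ell(u)=\log h(qu)$, and define

$$X=\rho\tanh(\rho u),\qquad Y=(\rho-1)\tanh((\rho-1)u),\qquad \delta=2\rho^2-2q\rho-q(q-1).$$

For $q\ge1$ and $\rho>0$, we have $\delta\ge0$ if and only if $\rho\ge\rho^*(q)$. Since $X'=\rho^2-X^2$ and $Y'=(\rho-1)^2-Y^2$,

$$\ell'=qY-(q-2)X,\qquad \ell''=q^2+\delta+(q-2)X^2-qY^2.$$

Also $qh'/h=\ell'$ and $q^2h''/h=\ell''+(\ell')^2$. Therefore

$$q^2\left(\frac{h''}{h}-1\right)=\delta+(q-1)(q-2)X^2-2q(q-2)XY+q(q-1)Y^2.\tag{6}$$

At $u=0$ the right side is $\delta$, which proves the claim for $\rho<\rho^*(q)$.

Now let $\rho\ge\rho^*(q)$, so that $\rho\ge q\ge1$. Put $\theta=1-1/\rho\in[0,1)$. Since $\tanh$ is increasing and concave on $[0,\infty)$,

$$\theta^2X\le Y\le\theta X\qquad\text{for }u\ge0.\tag{7}$$

Both $X$ and $Y$ are odd in $u$.

*Part 1.* If $q=1$, the right side of (6) is $\delta+2XY\ge0$. If $q\ge2$, the quadratic form in (6) has nonnegative diagonal entries and determinant

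$$q(q-1)^2(q-2)-q^2(q-2)^2=q(q-2)\ge0.$$

So it is positive semidefinite.

*Part 2.* By evenness, it suffices to treat $z\ge0$. There $h'\ge0$ by part 1. The condition $z\in J$ says that $X<2q-\rho$. Using (7) and $2-q/\rho>0$,

$$\ell'\le\left(2-\frac q\rho\right)X<\left(2-\frac q\rho\right)(2q-\rho)=q-\frac{2(\rho-q)^2}{\rho}\le q.$$

Hence $h'<h$.

*Part 3.* The function $k$ is a positive multiple of $(q-\ell')\cosh^2(\rho u)$. So it is nonincreasing provided that $\ell''-2X(q-\ell')\ge0$. Expanding,

$$\ell''-2X(q-\ell')=\delta+(q-X)^2+X^2-q(X-Y)^2.$$

By (7), $|X-Y|\le(1-\theta^2)|X|$. It therefore suffices to show that $\sqrt q\,(1-\theta^2)\le1$. This is immediate for $q=1$. For $q\ge2$, we have $\rho/q\ge(1+\sqrt2)/2>6/5$, and so

$$\sqrt q\,(1-\theta^2)=\sqrt q\left(\frac2\rho-\frac1{\rho^2}\right)\le\frac53\,q^{-1/2}-\frac{25}{36}\,q^{-3/2}.$$

The right side is decreasing for $q>5/4$, and at $q=2$ it equals $95/(72\sqrt2)<1$. □

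*Proof of Corollary 6.5.* Lemma 6.3 with $\chi=0$ gives

$$\Lambda^q\ \ge\ \sup_{z\in J}\frac{\cosh z}{h(z)}.\tag{8}$$

Let $q=1$ and $\rho<1$. Then $J=\mathbb R$ and $h(z)=\frac12\left(\cosh z+\cosh((2\rho-1)z)\right)$, so (8) gives $\Lambda\ge2$. Moreover, $\frac12\cosh z\le h\le\cosh z$, and $\sqrt{\gamma_1\gamma_2}\cosh z=(\gamma_1+\gamma_2)/2$ is linear. Hence $f\le2\hat f$, and Theorem 5.1 gives $\Lambda\le2$.

Let $q=2$ and $\alpha=|\rho-1|$, so that $h(z)=\cosh^2(\alpha z/2)$. We show that (8) is an equality. If $\alpha\ge\sqrt2$, both sides equal $1$ by Theorem 6.1. Otherwise,

$$2(h''-h)=(\alpha^2-1)\cosh(\alpha z)-1$$

is negative at zero and changes sign at most once on $(0,\infty)$. Let $W=h'\cosh z-h\sinh z$, which has the sign of $(h/\cosh)'$. We have $W(0)=0$ and $W'=(h''-h)\cosh z$. So $W$ first decreases and then possibly increases.

Fix $I=[-\zeta,\zeta]\subset J$ with $\zeta>0$. Let $z_1\in(0,\zeta]$ minimize $h/\cosh$ on $[0,\zeta]$, with minimum value $m$. Then $m\le h/\cosh\le1$ on $[0,z_1]$. If $z_1<\zeta$, then $W(z_1)=0$ and $h''\ge h$ beyond $z_1$.

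Define $\hat h=m\cosh$ on $[-z_1,z_1]$, and $\hat h=h$ on the rest of $I$. This function is continuously differentiable, satisfies $\hat h''\ge\hat h$ on each piece, and obeys $mh\le\hat h\le h$. By the computation in (5), it defines a convex function between $mf$ and $f$. Theorem 5.1 now gives $\mathrm{LD}^2\le1/m=\cosh z_1/h(z_1)$ for all markets with advantages in $I$. Every interior market has its advantages in some such $I$, so (8) is an equality.

For $\rho=2$, the ratio $\cosh z/h(z)=2\cosh z/(1+\cosh z)$ increases to $2$. For $\rho<2$, we have $J=\mathbb R$ and $h(z)=O(e^{\alpha z})$ with $\alpha<1$. The ratio in Lemma 6.3 then tends to infinity with $z$, for every fixed $y$. □
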